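\documentclass[10pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\re}{\mathbb{R}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\lp}{\texttt{l}_{p,i}}
\newcommand{\toP}{\overset{P_0}{\longrightarrow}}
\newcommand{\tod}{\overset{d}{\longrightarrow}}

\title[The empirical $L^2$-distance test: a short proof]{A short proof of the chi-squared limit of the empirical $L^2$-distance test for ergodic diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
De Gregorio and Iacus showed that the empirical $L^2$-distance between quasi-loglikelihoods of a discretely observed ergodic diffusion yields a test statistic with a $\chi^2$ limit under a simple null hypothesis. We give a short proof of their theorem, under the same assumptions and for every order $p\ge2$ of the quasi-likelihood. The statistic is exactly a quadratic form in the estimation error. One pathwise bound reduces the matrix of this form to an average involving only the Brownian increments and the sampled states. No Hessian of the statistic, expansion of conditional moments or uniform law of large numbers is needed.
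\end{abstract}

\maketitle

\section{Introduction}

On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},P)$ carrying a standard $\mathcal F_t$-Brownian motion $W$, consider the scalar diffusion
\begin{equation}\label{sde}
\de X_t=b(\alpha,X_t)\de t+\sigma(\beta,X_t)\de W_t,\qquad X_0=x_0\in\re .
\end{equation}
The parameter $\theta=(\alpha,\beta)$ ranges over a compact set $\Theta=\Theta_\alpha\times\Theta_\beta\subset\re^{m_1}\times\re^{m_2}$, and $\theta_0=(\alpha_0,\beta_0)$ is an interior point of $\Theta$. The process is recorded at the times $t_i=i\Delta_n$, $0\le i\le n$, where $\Delta_n\to0$, $n\Delta_n\to\infty$ and $n\Delta_n^p\to0$ for some integer $p\ge2$.

Quasi-likelihood estimation from such data goes back to \cite{fz}, \cite{yos} and \cite{gcj}. Kessler \cite{kess} constructed an efficient estimator $\hat\theta_{p,n}$ for every $p$, and adaptive versions are studied in \cite{uy}. Tests of likelihood ratio, Wald and Rao type can be found in \cite{ku} and \cite{kawai}, and tests based on $\phi$-divergences in \cite{dgi13}.

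For the problem
$$H_0:\theta=\theta_0\quad\text{vs}\quad H_1:\theta\ne\theta_0,$$
De Gregorio and Iacus \cite{dgi} proposed the statistic
$$T_{p,n}(\hat\theta_{p,n},\theta_0)=\sum_{i=1}^n[\lp(\hat\theta_{p,n})-\lp(\theta_0)]^2,$$
where $\lp$ is the $i$-th term of Kessler's contrast. Their main result is that it converges in law to $\chi^2_{m_1+m_2}$ under $H_0$. Their proof, the only one we know of, expands $T_{p,n}$ to second order and finds the limit of its normalized Hessian uniformly on $\Theta$. This takes It\^o--Taylor expansions of conditional moments up to order eight, uniform laws of large numbers obtained through tightness, and the limits of several dozen products of terms.

Our proof avoids all three steps. It rests on two observations.
\begin{itemize}
\item[(i)] If the fundamental theorem of calculus is applied to each difference \emph{before} it is squared, then $T_{p,n}$ becomes an exact quadratic form. Its matrix involves only the scores $\partial_\theta\lp$ near $\theta_0$.
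\item[(ii)] After normalization, these scores are pathwise close to an explicit vector $\zeta_i$. This vector depends only on $X_{t_{i-1}}$ and one Brownian increment, and not on $p$. Its conditional covariance is read off from the moments of a standard normal variable.
\end{itemize}
Like \cite{dgi}, we take the asymptotic normality of $\hat\theta_{p,n}$ from \cite{kess}, and we use it only in the last lines. Everything that concerns the statistic is proved here from the assumptions and textbook inequalities.

The ingredients have precedents. For independent data, sums of squared loglikelihood ratios and their reduction to quadratic forms in the estimator appear in Vuong's variance test \cite{vuong}; see \cite[Appendix G.2]{wll} for a recent argument by first-order expansion. Replacing an increment of $X$ by a Brownian increment is a standard device of high-frequency statistics \cite{jp}. Our passage from time averages to sample averages is also the usual one (compare \cite[Lemma 8]{kess}). The closest result for diffusions is \cite[Lemma 3.1]{dgi13}. It gives the limit of the outer product of the scores for the Euler contrast at the fixed point $\theta_0$, again through conditional moments up to order eight. Our contribution is to combine (i) and (ii), so that a single bound handles the random parameter, the two rates of convergence and all the correction terms of the contrast.

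Section \ref{not} lists the assumptions, and Section \ref{quasi} describes the contrast and Kessler's theorem. The results are stated in Section \ref{test} and proved in Section \ref{proofs}.

\section{Notations and assumptions}\label{not}

Our conventions are the following.
\begin{itemize}
\item $c=\sigma^2$, $k_0=[p/2]$ and $X_i=X_{t_i}$.
\item $P_0$ and $E_0$ denote probability and expectation under $H_0$, and $\|\cdot\|_q$ is the norm of $L^q(P_0)$.
\item Vectors and gradients are columns, a prime denotes transposition, and $|\cdot|$ is the Euclidean norm of a vector or matrix.
\item $C$ and $C_q$ are constants that may change from line to line but do not depend on $n$, $i$ or $\theta$.
\item A function $F(\theta,x)$ has \emph{polynomial growth} if $|F(\theta,x)|\le C(1+|x|)^C$ for all $\theta$ and $x$.
\end{itemize}
The assumptions are those of \cite{dgi}, with the same labels.
\begin{itemize}
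\item[$A_1$.] $b$ and $\sigma$ are Lipschitz in $x$, uniformly in $\theta$.
\item[$A_2$.] Under $P_0$ the process is ergodic, with an invariant law $\pi_0$ having moments of all orders. In particular, $T^{-1}\int_0^TF(X_t)\de t\toP\int F\,\de\pi_0$ as $T\to\infty$, for $F\in L^1(\pi_0)$.
\item[$A_3$.] $\sigma$ is bounded below by a positive constant.
\item[$A_4$.] $\sup_tE_\theta|X_t|^q<\infty$ for every $q\ge0$ and $\theta\in\Theta$.
\item[$A_5$.] $[k]$ The functions $b$ and $\sigma$ are $C^k$ in $x$. Their $x$-derivatives of orders $0,\dots,k$ are $C^3$ in $\theta$, and all the resulting derivatives have polynomial growth.
\item[$A_6$.] If $b(\alpha,\cdot)=b(\alpha_0,\cdot)$ and $\sigma(\beta,\cdot)=\sigma(\beta_0,\cdot)$ hold $\pi_0$-almost everywhere, then $\theta=\theta_0$.
\end{itemize}

\section{Preliminaries on the quasi-likelihood function}\label{quasi}

Let $L_\theta=b\,\partial_x+\frac12c\,\partial_x^2$ be the generator of \eqref{sde}. With $f(y)=y$, put
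$$r_l(\Delta,x,\theta)=\sum_{j=0}^l\frac{\Delta^j}{j!}L_\theta^jf(x).$$
For $j\le k_0+1$, let $\gamma_j(\theta,x)$ be the coefficient of $\Delta^j$ in
$$\sum_{k=0}^{k_0+1}\frac{\Delta^k}{k!}L_\theta^k\big[(\,\cdot-r_{k_0+1}(\Delta,x,\theta))^2\big](x),$$
so that $\gamma_0=0$ and $\gamma_1=c$. Set $\overline\Gamma=\sum_{j=1}^{k_0}\Delta^j\gamma_{j+1}/c$, and let $\de_j$ and $\ee_j$ be the coefficients of $\Delta^j$ in $(1+\overline\Gamma)^{-1}$ and $\log(1+\overline\Gamma)$, respectively. The $i$-th term of Kessler's contrast is
\begin{equation}\label{contrast}
\lp(\theta)=\frac{(X_i-r_{k_0}(\Delta_n,X_{i-1},\theta))^2}{2\Delta_nc}\Big\{1+\sum_{j=1}^{k_0}\Delta_n^j\de_j\Big\}+\frac12\Big\{\log c+\sum_{j=1}^{k_0}\Delta_n^j\ee_j\Big\},
\end{equation}
where $c,\de_j,\ee_j$ are evaluated at $(\theta,X_{i-1})$. The estimator $\hat\theta_{p,n}$ minimizes $\sum_{i=1}^n\lp$ over $\Theta$.

The exact form of the correction terms will play no role. Applying $L_\theta^j$ to a polynomial produces at most $2(j-1)$ derivatives of $b$ and $c$. Hence $L_\theta^jf$, $\de_j$ and $\ee_j$, for $1\le j\le k_0$, are polynomials in $1/c$ and in the $x$-derivatives of $b$ and $c$ of orders $0,\dots,2k_0$. Under $A_3$ and $A_5[2k_0]$ this gives the only property we need:
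\begin{equation}\label{reg}
1/c,\ L_\theta^jf,\ \de_j,\ \ee_j\ \text{ are $C^1$ in $\theta$, and they and their $\theta$-gradients have polynomial growth.}
\end{equation}

The Fisher information is $I(\theta_0)=\int g\,\de\pi_0$, and the rate matrix is $\varphi(n)$, where
$$g(x)=\begin{pmatrix}\dfrac{\partial_\alpha b\,(\partial_\alpha b)'}{c}&0\\0&\dfrac{\partial_\beta c\,(\partial_\beta c)'}{2c^2}\end{pmatrix}(\theta_0,x),\qquad
\varphi(n)=\begin{pmatrix}\frac1{n\Delta_n}I_{m_1}&0\\0&\frac1nI_{m_2}\end{pmatrix}.$$
As in \cite{dgi}, where $I(\theta_0)^{-1}$ enters through the next theorem, $I(\theta_0)$ is understood to be nonsingular.

\begin{theorem}[Kessler \cite{kess}]\label{kessler}
Suppose that $A_1$--$A_4$, $A_5[2k_0]$ and $A_6$ hold, and that $\Delta_n\to0$, $n\Delta_n\to\infty$ and $n\Delta_n^p\to0$. Then, under $H_0$,
\begin{equation}\label{clt}
\varphi(n)^{-1/2}(\hat\theta_{p,n}-\theta_0)\tod N(0,I(\theta_0)^{-1}).
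\end{equation}
\end{theorem}

\section{Test statistics}\label{test}

For $\theta\in\Theta$ write
$$T_{p,n}(\theta,\theta_0)=\sum_{i=1}^n[\lp(\theta)-\lp(\theta_0)]^2 .$$
Our goal is the following result, which is Theorem 3 of \cite{dgi}.

\begin{theorem}[De Gregorio and Iacus]\label{main}
Let $p\ge2$ be an integer. Suppose that $A_1$--$A_4$, $A_5[2k_0]$ and $A_6$ hold, and that $\Delta_n\to0$, $n\Delta_n\to\infty$ and $n\Delta_n^p\to0$. Then, under $H_0$,
$$T_{p,n}(\hat\theta_{p,n},\theta_0)\tod\chi^2_{m_1+m_2}.$$
\end{theorem}

We deduce it from an expansion that holds along any consistent sequence. The expansion requires neither a rate of convergence nor the condition $n\Delta_n^p\to0$, and its proof does not use Theorem \ref{kessler}.

\begin{theorem}\label{quad}
Suppose that $A_1$--$A_4$ and $A_5[2k_0]$ hold, and that $\Delta_n\to0$ and $n\Delta_n\to\infty$. Let $\theta_n$ be $\Theta$-valued random vectors with $\theta_n\toP\theta_0$, and put $u_n=\varphi(n)^{-1/2}(\theta_n-\theta_0)$. Then
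$$T_{p,n}(\theta_n,\theta_0)=u_n'I(\theta_0)u_n+|u_n|^2\,o_{P_0}(1).$$
\end{theorem}

\begin{remark}
It follows that Theorem \ref{main} holds for every estimator satisfying \eqref{clt}, such as the adaptive estimators of \cite{uy}. The proof below also applies unchanged when $k_0=1$ and $\de_1,\ee_1$ are replaced by $0$. This is the Euler contrast, which \cite{dgi} uses for $p=2$.
\end{remark}

\begin{remark}
Take $\theta_n=\hat\theta_{p,n}$ in the setting of Theorem \ref{main}. Then $T_{p,n}-u_n'I(\theta_0)u_n$ is a function of the sample that tends to $0$ in $P_0$-probability. It therefore also tends to $0$ under the alternatives $\theta_0+\varphi(n)^{1/2}h$, if the laws of the sample are contiguous to the null laws. Under these alternatives $u_n\tod N(h,I(\theta_0)^{-1})$ (\cite[Lemma 2]{ku}, as quoted in \cite{dgi}). One thus recovers the noncentral limit $\chi^2_{m_1+m_2}(h'I(\theta_0)h)$ of \cite[Theorem 4]{dgi}.
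\end{remark}

\section{Proofs}\label{proofs}

We work under $P_0$ and the hypotheses of Theorem \ref{quad}. Put $\delta=\sqrt{\Delta_n}$, which we may assume to be at most $1$. Fix a closed ball $B\subset\mathrm{Int}(\Theta)$ with centre $\theta_0$ and radius at most $1$. Define $\sigma_{i-1}=\sigma(\beta_0,X_{i-1})$ and
$$Z_i=\frac{X_i-X_{i-1}}{\delta},\qquad \varepsilon_i=\frac{W_{t_i}-W_{t_{i-1}}}{\delta}.$$
The variable $\varepsilon_i$ is standard normal and independent of $\mathcal F_{t_{i-1}}$. The normalized score and its approximation are
$$s_i(\theta)=\begin{pmatrix}\delta^{-1}\partial_\alpha\lp(\theta)\\ \partial_\beta\lp(\theta)\end{pmatrix},\qquad
\zeta_i=\begin{pmatrix}-\dfrac{\partial_\alpha b}{\sigma}(\theta_0,X_{i-1})\,\varepsilon_i\\[8pt] \dfrac{\partial_\beta c}{2c}(\theta_0,X_{i-1})\,(1-\varepsilon_i^2)\end{pmatrix}.$$
We say that an array $Y_i=Y_{n,i}$ has \emph{bounded moments} if $\sup_{n,i}\|Y_i\|_q<\infty$ for every finite $q\geq1$. By H\"older's inequality, this property passes to any array dominated by a polynomial in finitely many such arrays. In particular $X_{i-1}$ (by $A_4$), $\varepsilon_i$ and $\zeta_i$ have bounded moments.

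\begin{lemma}\label{incr}
For $q\ge2$ and $t\in[t_{i-1},t_i]$ we have $\|X_t-X_{i-1}\|_q\le C_q\delta$. Moreover, $Z_i=\sigma_{i-1}\varepsilon_i+\delta V_i$, where $V_i$ has bounded moments.
\end{lemma}

\begin{proof}
For a progressively measurable process $H$, the Burkholder--Davis--Gundy and Minkowski inequalities give
$$\Big\|\int_{t_{i-1}}^tH_v\,\de W_v\Big\|_q\le C_q\,\delta\sup_{t_{i-1}\le v\le t_i}\|H_v\|_q .$$
By $A_1$ and $A_4$, the processes $b(\alpha_0,X_v)$ and $\sigma(\beta_0,X_v)$ are bounded in $L^q$. The first claim now follows from \eqref{sde}. For the second, write
$$\delta^2V_i=\int_{t_{i-1}}^{t_i}b(\alpha_0,X_v)\,\de v+\int_{t_{i-1}}^{t_i}[\sigma(\beta_0,X_v)-\sigma_{i-1}]\,\de W_v .$$
The last integrand has $L^q$-norm at most $C_q\delta$, by $A_1$ and the first claim. So both integrals have $L^q$-norm at most $C_q\delta^2$.
\end{proof}

\begin{lemma}\label{score}
There is an array $M_i\ge0$ with bounded moments, not depending on $\theta$, such that
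$$|s_i(\theta)-\zeta_i|\le(\delta+|\theta-\theta_0|)M_i\qquad\text{for all }\theta\in B.$$
\end{lemma}

\begin{proof}
Evaluate all coefficients at $(\theta,X_{i-1})$. Since $L_\theta f=b$,
$$\frac{X_i-r_{k_0}(\Delta_n,X_{i-1},\theta)}{\delta}=Z_i-\delta b-\sum_{j=2}^{k_0}\frac{\delta^{2j-1}}{j!}L_\theta^jf .$$
Inserting this in \eqref{contrast} and collecting powers of $\delta$, we get
$$\lp(\theta)=\frac{Z_i^2}{2c}+\frac12\log c-\delta\,\frac{Z_ib}{c}+\delta^2Q .$$
Here $Q$ is a fixed polynomial in $\delta$, $Z_i$ and the functions listed in \eqref{reg}, so that
$$|\partial_\theta Q|\le C(1+|X_{i-1}|+|Z_i|)^C.$$
The first two terms of $\lp$ do not depend on $\alpha$. Therefore
\begin{equation}\label{split}
s_i(\theta)=S(\theta,X_{i-1},Z_i)+\delta\begin{pmatrix}\partial_\alpha Q\\ -Z_ib\,\partial_\beta(1/c)+\delta\,\partial_\beta Q\end{pmatrix},
\end{equation}
where
$$S(\theta,x,z)=\begin{pmatrix}-z\,\partial_\alpha b/c\\ (1-z^2/c)\,\partial_\beta c/(2c)\end{pmatrix},$$
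with $b$ and $c$ now evaluated at $(\theta,x)$. Note that $\zeta_i=S(\theta_0,X_{i-1},\sigma_{i-1}\varepsilon_i)$.

By $A_3$ and $A_5$, the gradient of $S$ in $(\theta,z)$ is bounded by $C(1+|x|+|z|)^C$. By Lemma \ref{incr}, $|Z_i|$ and $|\sigma_{i-1}\varepsilon_i|$ are at most $CN_i^2$, where $N_i=1+|X_{i-1}|+|\varepsilon_i|+|V_i|$ has bounded moments. The mean value inequality on the convex set $B\times\re$ thus gives
$$|S(\theta,X_{i-1},Z_i)-\zeta_i|\le CN_i^C\,(|\theta-\theta_0|+\delta|V_i|).$$
The last term of \eqref{split} has norm at most $\delta\,CN_i^C$. Hence $M_i=CN_i^C$, with $C$ large enough, has the required properties.
\end{proof}

\begin{lemma}\label{lln}
$\displaystyle\frac1n\sum_{i=1}^n\zeta_i\zeta_i'\toP I(\theta_0)$.
\end{lemma}

\begin{proof}
We have $E_0\varepsilon_i^2=1$, $E_0[\varepsilon_i(1-\varepsilon_i^2)]=0$ and $E_0(1-\varepsilon_i^2)^2=2$, so $E_0[\zeta_i\zeta_i'\,|\,\mathcal F_{t_{i-1}}]=g(X_{i-1})$. The matrices $\zeta_i\zeta_i'-g(X_{i-1})$ are therefore martingale differences with bounded moments. By orthogonality,
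$$E_0\Big|\frac1n\sum_{i=1}^n[\zeta_i\zeta_i'-g(X_{i-1})]\Big|^2\le\frac Cn .$$
Next, $A_5$ allows us to write $\partial_\alpha b(\alpha_0,x)-\partial_\alpha b(\alpha_0,y)=\int_y^x\partial_\alpha\partial_xb(\alpha_0,w)\,\de w$, and likewise for $\partial_\beta c$ and $c$. Together with $A_3$, this gives $|g(x)-g(y)|\le C(1+|x|+|y|)^C|x-y|$. By the Cauchy--Schwarz inequality, $A_4$ and Lemma \ref{incr},
$$E_0\Big|\frac1n\sum_{i=1}^ng(X_{i-1})-\frac1{n\Delta_n}\int_0^{n\Delta_n}g(X_t)\,\de t\Big|\le\max_i\sup_{t_{i-1}\le t\le t_i}E_0|g(X_{i-1})-g(X_t)|\le C\delta .$$
Finally, $g$ has polynomial growth and $n\Delta_n\to\infty$, so the time average tends in probability to $\int g\,\de\pi_0=I(\theta_0)$ by $A_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{quad}]
It suffices to argue on the event $\{\theta_n\in B\}$, whose probability tends to $1$. There, put
$$\bar s_i=\int_0^1s_i(\theta_0+t(\theta_n-\theta_0))\,\de t .$$
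Since $\partial_\theta\lp=n^{-1/2}\varphi(n)^{-1/2}s_i$, the fundamental theorem of calculus gives $\lp(\theta_n)-\lp(\theta_0)=n^{-1/2}u_n'\bar s_i$. Squaring and summing, we obtain the identity
$$T_{p,n}(\theta_n,\theta_0)=u_n'J_nu_n,\qquad J_n=\frac1n\sum_{i=1}^n\bar s_i\bar s_i'.$$
By Lemma \ref{score}, $|\bar s_i-\zeta_i|\le\eta_nM_i$, where $\eta_n=\delta+|\theta_n-\theta_0|\le2$. The inequality $|vv'-ww'|\le|v-w|\,(2|w|+|v-w|)$ then yields
$$\Big|J_n-\frac1n\sum_{i=1}^n\zeta_i\zeta_i'\Big|\le2\eta_n\cdot\frac1n\sum_{i=1}^nM_i(|\zeta_i|+M_i).$$
The average on the right has bounded expectation, so it is $O_{P_0}(1)$, while $\eta_n\toP0$. By Lemma \ref{lln}, $J_n=I(\theta_0)+o_{P_0}(1)$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\theta_n=\hat\theta_{p,n}$. By Theorem \ref{kessler}, $I(\theta_0)^{1/2}u_n$ converges in law to a standard normal vector in $\re^{m_1+m_2}$. In particular $u_n=O_{P_0}(1)$, and $\theta_n\toP\theta_0$ because $\varphi(n)\to0$. Theorem \ref{quad} and Slutsky's lemma give
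\[
T_{p,n}(\hat\theta_{p,n},\theta_0)=|I(\theta_0)^{1/2}u_n|^2+o_{P_0}(1)\tod\chi^2_{m_1+m_2}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{dgi13} A. De Gregorio and S.M. Iacus, On a family of test statistics for discretely observed diffusion processes, \emph{J. Multivariate Anal.} 122 (2013), 292--316. Numbering as in arXiv:1111.2689.

\bibitem{dgi} A. De Gregorio and S.M. Iacus, Empirical $L^2$-distance test statistics for ergodic diffusions, \emph{Stat. Inference Stoch. Process.} 22 (2019), 233--261. Numbering as in arXiv:1801.04848.

\bibitem{fz} D. Florens-Zmirou, Approximate discrete-time schemes for statistics of diffusion processes, \emph{Statistics} 20 (1989), 547--557.

\bibitem{gcj} V. Genon-Catalot and J. Jacod, On the estimation of the diffusion coefficient for multi-dimensional diffusion processes, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 29 (1993), 119--151.

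\bibitem{jp} J. Jacod and P. Protter, \emph{Discretization of Processes}, Springer, 2012.

\bibitem{kawai} T. Kawai and M. Uchida, Adaptive testing method for ergodic diffusion processes based on high frequency data, arXiv:2010.13410 (2020).

\bibitem{kess} M. Kessler, Estimation of an ergodic diffusion from discrete observations, \emph{Scand. J. Statist.} 24 (1997), 211--229.

\bibitem{ku} H. Kitagawa and M. Uchida, Adaptive test statistics for ergodic diffusion processes sampled at discrete times, \emph{J. Statist. Plann. Inference} 150 (2014), 84--110.

\bibitem{uy} M. Uchida and N. Yoshida, Adaptive estimation of an ergodic diffusion process based on sampled data, \emph{Stochastic Process. Appl.} 122 (2012), 2885--2924.

\bibitem{vuong} Q.H. Vuong, Likelihood ratio tests for model selection and non-nested hypotheses, \emph{Econometrica} 57 (1989), 307--333.

\bibitem{wll} Y. Wang, Y. Liu and S. Luo, Selecting among missingness models for sequential outcomes with nonignorable nonresponse, arXiv:2608.09026 (2026).

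\bibitem{yos} N. Yoshida, Estimation for diffusion processes from discrete observation, \emph{J. Multivariate Anal.} 41 (1992), 220--242.

\end{thebibliography}

\end{document}
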